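# Leveraging the Margin with a Single Convergence Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Krause and Singer introduced two noise-tolerant leveraging algorithms, LLM and LLD. Their main result is that both converge in value to a stationary point of a bounded non-convex loss. Their analysis uses the theory of EM for the first algorithm and two nested upper bounds for the second. We give one short, elementary proof for both. It covers parallel and sequential updates as well as the simultaneous estimation of the noise rate, and it does not assume that the iterates are bounded. It also shows that the smallest gradient norm in the first $T$ rounds is $O(1/\sqrt T)$.

## 1. Introduction

We study the training of a linear classifier $\mathrm{sign}(\boldsymbol\lambda\cdot\mathbf x)$ on examples $(\mathbf x_i,y_i)\in\mathbb R^n\times\{-1,+1\}$, $1\le i\le m$, some of whose labels may be wrong. A bounded loss limits the influence of such examples, at the price of convexity. Krause and Singer [6] proposed two boosting-style algorithms for a loss of this kind. The Leveraging Logistic Mixture algorithm (LLM) takes logarithmic steps and may also learn the noise rate. The Leveraging Logistic Difference algorithm (LLD) takes additive steps. The main result of [6] (Sec. 2.3 and Lemma 3.3 there) is that, for each algorithm, the loss converges to its value at a stationary point.

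In this paper we prove that result from two observations. First, when the noise rate is written in log-odds form, the loss is a difference of logistic losses *jointly* in the weights and the noise. One tangent line then separates the two updates, and the theory of EM is not needed. Second, the posterior noise probabilities can be absorbed into the coefficients of the usual Jensen step of boosting. This removes the doubled sample and the recursion for the example weights used for LLM in [6]. A scalar Taylor bound handles LLD and the noise update, replacing the auxiliary quadratic and the Hessian comparison of [6]. The loss and the algorithms are described in Sec. 2, and the whole proof is in Sec. 3. In Sec. 4 we discuss variants and show why stationary points at infinity must be allowed. The generalization bound of [6] is a separate application of Rademacher complexity and is not treated here.

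The tools we use are known. The equivalence of the two losses for a fixed noise rate, and the linearization of the concave part for LLD, are from [6]. Yuille and Rangarajan [11] showed that EM [4] can in general be expressed as such a linearization. The Jensen step is due to Collins, Schapire and Singer [2], and the Cauchy–Schwarz step follows [3, 6]. Summing a bound on the progress to control the gradient is a textbook argument [8]. General convergence results are available for EM [7, 10] and for differences of convex functions [5], but applying them here would still require an analysis of the single boosting step. Convergence results for other algorithms with related losses appear in [1, 9]. We know of no analysis of LLM and LLD other than the one in [6]. Our proof does not invoke a result from any of these works.

## 2. A Common Model

### 2.1. The Loss

Let $\ell(z)=\ln(1+e^{-z})$ and $g(z)=-\ell'(z)=1/(1+e^z)$. Since $\ell''=g(1-g)$ lies in $[0,1/4]$, Taylor's theorem gives, for all real $z$ and $s$,

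$$-g(z)s\;\le\;\ell(z+s)-\ell(z)\;\le\;-g(z)s+s^2/8 .\tag{1}$$

Put $M_{ij}=y_ix_{ij}$. We discard zero columns of $M$, which do not affect the loss. Let $z_i=[M\boldsymbol\lambda]_i$ be the margin of example $i$, let $q_i=g(z_i)$, and write the noise rate $\varepsilon\in(0,1)$ as $\varepsilon=g(\mu)$. If a label is drawn from the logistic model and then flipped with probability $\varepsilon$, the probability of observing $y_i$ is

$$p_i=(1-\varepsilon)(1-q_i)+\varepsilon q_i=\frac{1+e^{-z_i-\mu}}{(1+e^{-z_i})(1+e^{-\mu})} .$$

The loss of LLM is therefore

$$L(\boldsymbol\lambda,\mu)=-\sum_i\ln p_i=\sum_i\big(\ell(z_i)+\ell(\mu)-\ell(z_i+\mu)\big)\;\ge\;0 .\tag{2}$$

LLD keeps $\mu$ fixed, and its loss $\sum_i(\ell(z_i)-\ell(z_i+\mu))$ differs from $L$ by a constant. So we may use $L$ for both algorithms.

Let $\alpha_i=g(z_i+\mu)=\varepsilon q_i/p_i$ and $\bar\alpha=\frac1m\sum_i\alpha_i$. Differentiating Eq. (2) gives

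$$-\frac{\partial L}{\partial\lambda_j}=\sum_iM_{ij}(q_i-\alpha_i)\overset{\rm def}{=}W_j,\qquad \frac{\partial L}{\partial\mu}=m(\bar\alpha-\varepsilon).\tag{3}$$

We write $\nabla L$ for the gradient in the parameters being learned, either $\boldsymbol\lambda$ or $(\boldsymbol\lambda,\mu)$.

As usual in boosting, the parameters may tend to infinity. We therefore take limits in the coordinates $(\mathbf q,\varepsilon)\in[0,1]^{m+1}$. By the formulas above, $L$ and $\nabla L$ are continuous functions of these coordinates wherever all $p_i>0$. A *stationary point* is a parameter setting, or a limit of parameter settings, at which $\nabla L=0$. For finite parameters this is the ordinary notion.

### 2.2. The Updates

Let $u_i=q_i(1-\alpha_i)$ and $v_i=(1-q_i)\alpha_i$, and define the positive numbers

$$W_j^{\pm}=\sum_{i:\,\pm M_{ij}>0}u_i|M_{ij}|+\sum_{i:\,\pm M_{ij}<0}v_i|M_{ij}| .\tag{4}$$

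These are the weights of LLM. (The pseudocode in [6] computes them through the identity $v_i=u_i\,\varepsilon/(1-\varepsilon)$.) Since $u_i-v_i=q_i-\alpha_i$, we have $W_j^+-W_j^-=W_j$.

Each algorithm receives a set of templates $\mathcal A\subset\mathbb R_+^n$ such that every $j$ has $a_j>0$ for some $\mathbf a\in\mathcal A$. A single positive vector gives a parallel algorithm, and multiples of the unit vectors give a sequential one. Both algorithms are shown in Fig. 1. As in [6], the maximum in step 1 is assumed to be attained. The factor $3/4$ is for later convenience and does not affect the choice of template.

---

| | LLM | LLD |
|---|---|---|
| Condition on each $\mathbf a\in\mathcal A$ | $\sum_ja_j\lvert M_{ij}\rvert\le1$ for all $i$ | $\sum_{i,j}a_jM_{ij}^2\le2$ |
| Step $d_j$ | $\frac12\ln(W_j^+/W_j^-)$ | $W_j$ |
| Score $P_j$ | $\big(\sqrt{W_j^+}-\sqrt{W_j^-}\big)^2$ | $\frac34W_j^2$ |

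Start from $\boldsymbol\lambda=0$ and any $\varepsilon\in(0,1)$. On each round, compute the new parameters as follows.

1. Choose $\mathbf a\in\mathcal A$ maximizing $\sum_ja_jP_j$.
2. Set $\lambda_j'=\lambda_j+a_jd_j$ for all $j$.
3. Set $\varepsilon'=\bar\alpha$ if the noise rate is being learned (an option of LLM), and $\varepsilon'=\varepsilon$ otherwise.

*Figure 1. The two algorithms. All right-hand sides use the old parameters.*

---

## 3. Convergence Analysis

We first show that each round lowers the loss by at least the score of the chosen template. Convergence then follows by summing over the rounds.

**Lemma 3.1:** *If $L$ and $L'$ are the losses before and after a round of either algorithm, then*

$$L-L'\;\ge\;\sum_ja_jP_j+2m(\varepsilon'-\varepsilon)^2 .$$

**Proof:** The round adds $s_i=\sum_jM_{ij}a_jd_j$ to $z_i$, and adds some $\nu$ to $\mu$. Applying the left inequality of Eq. (1) to the terms $\ell(z_i+\mu)$ of Eq. (2) gives

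$$L'-L\;\le\;\sum_i\underbrace{\big(\ell(z_i+s_i)-\ell(z_i)+\alpha_is_i\big)}_{h_i}+m\underbrace{\big(\ell(\mu+\nu)-\ell(\mu)+\bar\alpha\nu\big)}_{f(\nu)} .\tag{5}$$

*The noise update.* If $\varepsilon$ is fixed, then $f(\nu)=f(0)=0$. Otherwise $f'(\nu)=\bar\alpha-\varepsilon'=0$, so $\nu$ minimizes the convex function $f$. By the right inequality of Eq. (1),

$$f(\nu)\le\min_x\big((\varepsilon'-\varepsilon)x+x^2/8\big)=-2(\varepsilon'-\varepsilon)^2 .$$

It remains to show that $\sum_ih_i\le-\sum_ja_jP_j$.

*The LLD step.* Let $G=\sum_ja_jW_j^2$. Cauchy–Schwarz gives $\sum_is_i^2\le G\sum_{i,j}a_jM_{ij}^2\le2G$. Hence, by Eq. (1) and Eq. (3),

$$\sum_ih_i\le-\sum_i(q_i-\alpha_i)s_i+\frac18\sum_is_i^2\le-G+\frac G4=-\sum_ja_jP_j .$$

*The LLM step.* Let $\phi(x)=e^x-1$ and $d_{ij}=\mathrm{sign}(M_{ij})\,d_j$, so that $s_i=\sum_ja_j|M_{ij}|d_{ij}$. Since $e^{h_i}=(1-q_i+q_ie^{-s_i})\,e^{\alpha_is_i}$, we have

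$$\begin{aligned}h_i\le\phi(h_i)&=(1-q_i)\,\phi(\alpha_is_i)+q_i\,\phi\big(-(1-\alpha_i)s_i\big)\\&\le\sum_ja_j|M_{ij}|\big(v_i\,\phi(d_{ij})+u_i\,\phi(-d_{ij})\big).\end{aligned}$$

The last step is Jensen's inequality, with coefficients $\alpha_ia_j|M_{ij}|$ in the first term and $(1-\alpha_i)a_j|M_{ij}|$ in the second. Each family sums to at most one, which suffices because $\phi(0)=0$. Summing over $i$, and using Eq. (4) and $e^{d_j}=\sqrt{W_j^+/W_j^-}$, we obtain

$$\sum_ih_i\le\sum_ja_j\big(W_j^-\phi(d_j)+W_j^+\phi(-d_j)\big)=-\sum_ja_jP_j .\qquad\blacksquare$$

Let $L_t$ and $\nabla L_t$ denote the loss and its gradient at the start of round $t$.

**Theorem 3.2:** *LLD, and LLM with a fixed or learned noise rate, converge in value to a stationary point. More precisely, $L_t$ decreases to a limit $L_\infty$, and for some $c>0$ depending only on $M$ and $\mathcal A$,*

$$\sum_{t\ge1}\|\nabla L_t\|_\infty^2\le\frac{m\ln2}{c}.\tag{6}$$

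*In particular, $\nabla L_t\to0$ and $\min_{t\le T}\|\nabla L_t\|_\infty=O(1/\sqrt T)$. The iterates have at least one accumulation point in the sense of Sec. 2.1, and every such point is stationary and has loss $L_\infty$.*

**Proof:** Let $C=\max_j\sum_i|M_{ij}|$. Since $W_j^\pm\le C$, the LLM score satisfies

$$P_j=\frac{W_j^2}{\big(\sqrt{W_j^+}+\sqrt{W_j^-}\big)^2}\ge\frac{W_j^2}{4C}.$$

Thus $P_j\ge bW_j^2$, with $b=1/(4C)$ for LLM and $b=3/4$ for LLD. Let $\kappa=\min_j\sup_{\mathbf a\in\mathcal A}a_j>0$. The scores are nonnegative, so the maximizing template satisfies $\sum_ja_jP_j\ge\kappa\max_jP_j$. Lemma 3.1 and Eq. (3) now give

$$L_t-L_{t+1}\ge c\,\|\nabla L_t\|_\infty^2,\qquad c=\min(\kappa b,\,2/m).\tag{7}$$

Since $L_1=m\ln2$ and $L\ge0$, the losses converge, and summing Eq. (7) gives Eq. (6).

Finally, $L_t\le m\ln2$ keeps the iterates in the compact subset of $[0,1]^{m+1}$ where all $p_i\ge2^{-m}$. Both $L$ and $\nabla L$ are continuous on this set. Hence accumulation points exist, and each has $L=L_\infty$ and $\nabla L=0$. $\blacksquare$

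## 4. Variants and examples

Nothing in this section is needed for the proof above.

**The original progress bounds:** In the notation of [6], the right side of Eq. (5) equals $Q(\boldsymbol\Theta,\boldsymbol\Theta)-Q(\boldsymbol\Theta',\boldsymbol\Theta)$, because $\ell(-z)=\ell(z)+z$. For $\nu=0$ it also equals $-\Delta_t$. Our proof therefore yields the bounds of Lemmas 2.1 and 3.1 of [6] as well, the latter with $3/4$ in place of $1/2$. It also covers a longer M-step that lowers the right side of Eq. (5) further.

**Stationary points at infinity:** These cannot be excluded, even for non-separable data. Take $M=(1,1,-1)^{\mathsf T}$ and $\mathcal A=\{1/2\}$, and fix $\varepsilon=1/3$. This input is valid for both algorithms. The loss is $-\ln\big(p^2(1-p)\big)$, where $p=(2-g(\lambda))/3<2/3$. Its derivative in $\lambda$ is negative everywhere, so no finite stationary point exists.

**The noise coordinate:** For $0<\varepsilon<1$, stationarity in $\mu$ is equivalent to stationarity in $\varepsilon$. At an endpoint, the derivative in $\varepsilon$ need not vanish. Take $M=(1)$, $\mathcal A=\{1\}$ and an initial $\mu>0$. LLM with a learned noise rate then performs $\lambda'=\lambda+\mu/2$ and $\mu'=\mu+\lambda$. Hence $q,\varepsilon\to0$ and the loss tends to its infimum $0$, while $\partial L/\partial\varepsilon=(1-2q)/p\to1$.

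**Changing the templates:** Krause and Singer remark that the template set may vary between rounds. Lemma 3.1 concerns a single round, so Eq. (7) still holds, with the value $\kappa_t\ge0$ of that round. If $\inf_t\kappa_t>0$, Theorem 3.2 holds with this infimum as $\kappa$. If only $\sum_t\kappa_t=\infty$, summing Eq. (7) gives $\liminf_t\|\nabla L_t\|_\infty=0$. Some accumulation point is then stationary, so convergence in value to a stationary point persists. This covers their combined version, in which sequential rounds are interleaved with parallel updates of the features chosen so far.

Some condition of this kind is necessary. In the three-example instance above, the steps $d$ are bounded, by $\mu/2$ for LLM and by $3$ for LLD. With $\mathcal A_t=\{2^{-t}\}$, the iterates therefore have a finite limit. Since the loss is strictly decreasing in $\lambda$, its value there is not that of any stationary point.

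## References

[1] J. Bootkrajang and A. Kabán. Label-noise robust logistic regression and its applications. ECML PKDD, 2012.

[2] M. Collins, R. E. Schapire, and Y. Singer. Logistic regression, AdaBoost and Bregman distances. *Machine Learning*, 48, 2002.

[3] O. Dekel, S. Shalev-Shwartz, and Y. Singer. Smooth epsilon-insensitive regression by loss symmetrization. COLT, 2003.

[4] A. P. Dempster, N. M. Laird, and D. B. Rubin. Maximum likelihood from incomplete data via the EM algorithm. *J. of the Royal Statistical Society, Ser. B*, 39, 1977.

[5] K. Khamaru and M. J. Wainwright. Convergence guarantees for a class of non-convex and non-smooth optimization problems. arXiv:1804.09629, 2018.

[6] N. Krause and Y. Singer. Leveraging the margin more carefully. ICML, 2004.

[7] F. Kunstner, R. Kumar, and M. Schmidt. Homeomorphic-invariance of EM: Non-asymptotic convergence in KL divergence for exponential families via mirror descent. AISTATS, 2021.

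[8] Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[9] Z. Wang. Unified robust boosting. arXiv:2101.07718, 2021.

[10] C. F. J. Wu. On the convergence properties of the EM algorithm. *Annals of Statistics*, 11(1), 1983.

[11] A. L. Yuille and A. Rangarajan. The concave-convex procedure. *Neural Computation*, 15(4), 2003.
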